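# Large deviations of randomized mirror descent on unbounded sets: a proof by taking a square root

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Anikin–Gasnikov–Gornov convergence estimate for randomized mirror descent on an unbounded set, with smaller constants. Their extension to functional constraints is false as printed. We give counterexamples and prove corrected statements by the same argument.

**Keywords:** mirror descent, randomization, large deviations, unbounded feasible set, functional constraints.

## 1. Introduction

Anikin, Gasnikov and Gornov [1] base their treatment of sparse huge-scale problems on a convergence estimate for randomized mirror descent (MD). Their paper has no numbered theorems. We take its main result to be this estimate, formulas (2), (3) of [1], together with its extension to functional constraints in Section 3 of [1]. On a bounded set the estimate is classical [2]. On an unbounded set the noise at each step is proportional to the current distance to the solution, which itself depends on the earlier noise.

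Several ways around this circularity are known. One can truncate the noise at a trial radius and show by induction that the truncation is never active [3, 4]. One can bound a moment generating function by backward induction with recursively chosen weights [5]. The shortest proof we know, and the closest to ours, is that of Eldowa and Paudice [7], who build on [6]. They divide each step by the running maximum of the distances, floored at a tuned level. They then apply a weighted summation lemma, bound the running maximum by induction, and remove the weights. Most of these papers allow more general noise than [1], but their proofs use the devices just listed for bounded noise too.

Our proof needs no weighted summation, running maximum, tuned parameter or induction. We add the accumulated error to the Bregman distance and take the square root of the sum. Since
$$\sqrt{y+\eta}\le\sqrt y+\frac{\eta}{2\sqrt y},$$
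noise of size $\sqrt y$ becomes bounded noise. One application of the Azuma–Hoeffding inequality then controls both the error and the trajectory. This change of variable is old: it underlies Bihari's inequality [8] and drift estimates for queues [9]. Our contribution is to apply it to this sum. The order of the resulting bound is already in [5, 7].

The paper is organized as follows. Section 2 proves estimates (2), (3) of [1] at full strength, including the claim that the oracle assumptions in (3) are needed only near the solution. Section 3 treats functional constraints. **The constrained estimates of [1] are false as printed, so we prove corrected ones.** The later large deviation bounds for this method in [11, 12] involve the size of the whole feasible set, whereas ours allows the set to be unbounded. Section 4 gives the counterexamples.

## 2. Randomized mirror descent on an arbitrary convex set

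Let $f$ be convex on a closed convex set $Q\subseteq\mathbb R^n$, and let $x_*$ solve
$$f(x)\to\min_{x\in Q}.\tag{1}$$
Write $f_*=f(x_*)$. Fix a norm $\|\cdot\|$ and a prox-function $d$ that is 1-strongly convex in this norm and, as usual, differentiable at the points the method visits. Put
$$V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|y-x\|^2,$$
$$\mathrm{Mirr}_x(v)=\arg\min_{y\in Q}\{\langle v,y-x\rangle+V_x(y)\}.$$
The method starts at $x^1=\arg\min_Q d$. With $R^2=V_{x^1}(x_*)>0$, it computes
$$x^{k+1}=\mathrm{Mirr}_{x^k}(v_k),\qquad v_k=\alpha\nabla_xf_k(x^k,\xi^k),\qquad \alpha=\frac RM\sqrt{\frac2N},$$
and returns $\bar x^N=\frac1N\sum_{k=1}^Nx^k$. The $\xi^k$ are independent. Let $\Xi^k$ be the sigma-algebra generated by $\xi^1,\dots,\xi^k$, and let $E_k=E[\,\cdot\mid\Xi^{k-1}]$. The conditions on the oracle at a point $x$ are:

1. $E\,\nabla_xf_k(x,\xi^k)$ is a subgradient of $f$ at $x$;
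2. $E\,\|\nabla_xf_k(x,\xi^k)\|_*^2\le M^2$;
3. $\|\nabla_xf_k(x,\xi^k)\|_*\le M$ almost surely (this constant is called $\tilde M$ in [1]).

For $\sigma\in(0,1)$ put
$$\tilde Q=\{x\in Q:\|x-x_*\|^2\le65R^2\ln(4N/\sigma)\},\qquad\tilde R=\sup_{x\in\tilde Q}\|x-x_*\|.$$
The assertion of [1] is the following. *If conditions 1, 2 hold on $Q$, then*
$$Ef(\bar x^N)-f_*\le MR\sqrt{2/N}.\tag{2}$$
*If conditions 1, 3 hold on $\tilde Q$, then with probability at least $1-\sigma$*
$$f(\bar x^N)-f_*\le M\sqrt{2/N}\,\big(R+2\tilde R\sqrt{\ln(2/\sigma)}\big).\tag{3}$$

We begin with the standard bound for one step $x^+=\mathrm{Mirr}_x(v)$. For $u\in Q$, the optimality condition $\langle v+\nabla d(x^+)-\nabla d(x),u-x^+\rangle\ge0$ reads
$$\langle v,x^+-u\rangle\le V_x(u)-V_{x^+}(u)-V_x(x^+).$$
Adding $\langle v,x-x^+\rangle\le\frac12\|v\|_*^2+V_x(x^+)$ gives
$$V_{x^+}(u)\le V_x(u)-\langle v,x-u\rangle+\tfrac12\|v\|_*^2.\tag{4}$$
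Take $u=x_*$, sum over the steps and take expectations. By convexity, $\alpha N(Ef(\bar x^N)-f_*)\le R^2+N\alpha^2M^2/2=2R^2$, which is (2).

For (3) we quote only the maximal Azuma–Hoeffding inequality [13, 14]: *if $\zeta_k$ is $\Xi^k$-measurable and $|\zeta_k|\le a$, then with probability at least $1-\sigma$*
$$\sum_{j\le k}(E_j\zeta_j-\zeta_j)\le a\sqrt{2N\ln(1/\sigma)}\quad\text{for all }k\le N.$$

**A scalar recursion.** Let $a>0$ and $\rho\in(0,\infty]$. Suppose that $W_k\ge0$ is $\Xi^{k-1}$-measurable, $X_k$ is $\Xi^k$-measurable, and for $k=1,\dots,N$
$$W_{k+1}\le W_k+\frac{a^2}2+E_kX_k-X_k,\qquad|X_k|\le a\,\psi(W_k),\qquad\psi(y)=\min\{\rho,\sqrt{2y}\}.\tag{5}$$
Set
$$Y_k=W_k+(N+1-k)\frac{a^2}2,\qquad D^2=Y_1=W_1+\frac{Na^2}2,\qquad t=a\sqrt{N\ln(1/\sigma)}.$$
Since $\psi$ is nondecreasing, $\zeta_k=X_k/\psi(Y_k)$ satisfies $|\zeta_k|\le a$. For the same reason, whichever of $Y_k,Y_{k+1}$ is larger,
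$$\int_{Y_k}^{Y_{k+1}}\frac{dy}{\psi(y)}\le\frac{Y_{k+1}-Y_k}{\psi(Y_k)}\le E_k\zeta_k-\zeta_k.$$
Summing and applying Azuma–Hoeffding, we get $\int_{D^2}^{Y_k}dy/\psi(y)\le\sqrt2\,t$ for all $k$, with probability at least $1-\sigma$. If $Y_k\ge D^2$, the bound $\psi\le\rho$ gives $Y_k\le D^2+\sqrt2\rho t$, and the bound $\psi(y)\le\sqrt{2y}$ gives $\sqrt{Y_k}\le D+t$. If $Y_k<D^2$, both inequalities are trivial. Hence *(5) implies that with probability at least $1-\sigma$*
$$W_k\le D^2+t\min\{\sqrt2\,\rho,\ 2D+t\}\le(D+t)^2\quad\text{for all }k\le N+1.\tag{6}$$

**Application to MD.** Redefine the oracle to be zero outside $\tilde Q$, and put
$$X_k=\langle v_k,x^k-x_*\rangle,\qquad W_k=V_{x^k}(x_*)+\sum_{j<k}E_jX_j.$$
We have $E_kX_k\ge\alpha(f(x^k)-f_*)\ge0$ if $x^k\in\tilde Q$, and $X_k=0$ otherwise. Thus $\|x^k-x_*\|^2\le2W_k$, and (4) gives (5) with $a=\alpha M$ and $\rho=\tilde R$. Writing $L=\ln(1/\sigma)$, we have $D=\sqrt2R$ and $t=R\sqrt{2L}$. On the event (6),
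$$\|x^k-x_*\|^2\le4R^2(1+\sqrt L)^2\le8R^2\ln(e/\sigma)\quad\text{for all }k.$$
So the trajectory stays in $\tilde Q$ and coincides with that of the original method. Moreover $\alpha N(f(\bar x^N)-f_*)\le W_{N+1}$. Therefore, *with probability at least $1-\sigma$,*
$$f(\bar x^N)-f_*\le M\sqrt{\frac2N}\Big(R+\sqrt L\,\min\big\{\tilde R,\ R(2+\sqrt L)\big\}\Big).\tag{7}$$
This implies (3) and completes the proof. It also shows that $65\ln(4N/\sigma)$ in the definition of $\tilde Q$ can be replaced by $8\ln(e/\sigma)$.

## 3. Randomized mirror descent under a functional constraint

Now let $g$ also be convex, and let $x_*$, $f_*$, $R$ refer to the problem
$$f(x)\to\min_{x\in Q,\ g(x)\le0}.\tag{8}$$
Values of $g$ are known exactly. The oracles for $f$ and $g$ satisfy conditions 1, 2 on $Q$ with constants $M_f$, $M_g$. The accuracies are related by $\varepsilon_f/M_f=\varepsilon_g/M_g=\gamma>0$, and the step sizes are $h_f=a/M_f$, $h_g=a/M_g$ for some $a>0$.

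The method uses Polyak's switching rule [10]. Step $k$ is *productive* if $g(x^k)\le\varepsilon_g$, and then $v_k=h_f\nabla_xf_k(x^k,\xi^k)$. Otherwise $v_k=h_g\nabla_xg_k(x^k,\xi^k)$. Let $I_m$ be the set of productive steps among the first $m$, and let $\bar x^m$ be the average of $x^k$ over $I_m$. By convexity, $g(\bar x^m)\le\varepsilon_g$ whenever $I_m\ne\emptyset$. We call $\bar x^m$ a *solution* if $I_m\neq\emptyset$ and $f(\bar x^m)-f_*\le\varepsilon_f$.

In [1], $a=\gamma$ and two claims are made. The first is that $Ef(\bar x^N)-f_*\le\varepsilon_f$ for
$$N=N(\varepsilon_g)=2M_g^2R^2/\varepsilon_g^2+1.\tag{9}$$
The second assumes condition 3 on $\tilde Q$, $M_f=M_g=M$ and $N=2N(\varepsilon_g)$. It states that with probability at least $1-\sigma$
$$f(\bar x^N)-f_*\le2M\sqrt{2/N}\,\big(R+2\tilde R\sqrt{\ln(2/\sigma)}\big).\tag{10}$$
The derivation in [1] takes the random number $|I_N|$ out of an expectation, and both claims fail (Examples 1 and 2 below).

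To obtain correct statements, put
$$\delta_k(u)=\begin{cases}h_f(f(x^k)-f(u)),&k\text{ productive},\\ h_g(g(x^k)-g(u)),&\text{otherwise},\end{cases}\qquad S_m=\sum_{k\le m}\delta_k(x_*).$$
For every $\Xi^{k-1}$-measurable $u\in Q$ we have $\delta_k(u)\le E_k\langle v_k,x^k-u\rangle$. On nonproductive steps $\delta_k(x_*)>h_g\varepsilon_g=a\gamma=h_f\varepsilon_f$. Hence, by convexity of $f$,
$$S_m-a\gamma m\ge h_f|I_m|\,(f(\bar x^m)-f_*-\varepsilon_f),\tag{11}$$
where the right side is zero if $I_m=\emptyset$. In particular, $\bar x^m$ is a solution whenever $S_m<a\gamma m$.

**Estimates in expectation.** Let $a=\gamma$, as in [1]. Let $T$ be a bounded random time with $\{T\ge k\}\in\Xi^{k-1}$. Summing (4) up to $T$ gives $ES_T\le R^2+a^2ET/2$. By (11),
$$\frac{a^2}2ET+h_fE\big[|I_T|\,(f(\bar x^T)-f_*-\varepsilon_f)\big]\le R^2.\tag{12}$$
Since $N(\varepsilon_g)=2R^2/a^2+1$, three choices of $T$ give three correct versions of the first claim.

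(a) Take $T=N\ge N(\varepsilon_g)$. The second term of (12) must be negative. So *$E|I_N|>0$, and the claim holds when runs are weighted by their number of productive steps:*
$$E\big[|I_N|\,(f(\bar x^N)-f_*)\big]\le\varepsilon_f\,E|I_N|.$$

(b) Let $\tau$ be the first $m$ for which $\bar x^m$ is a solution. The event $\{\tau>k\}$ depends only on $x^1,\dots,x^k$, so we may take $T=\min\{\tau-1,m\}$. The second term of (12) is then nonnegative. Letting $m\to\infty$ shows that *the expected number of iterations until the output is a solution satisfies $E\tau\le N(\varepsilon_g)$.*

(c) Let $\theta$ be the time of the $N$-th productive step, where $N\ge N(\varepsilon_g)$. Suppose that $\varepsilon_\Delta=f_*-\inf\{f(x):x\in Q,\ g(x)\le\varepsilon_g\}$ is finite. For $T=\min\{\theta,m\}$, the expression in square brackets in (12) is at least $-N(\varepsilon_f+\varepsilon_\Delta)$. Letting $m\to\infty$ gives $E\theta\le N(3+2\varepsilon_\Delta/\varepsilon_f)$. Fatou's lemma and $\theta\ge N$ then show that *the claim holds verbatim if $N$ counts only productive steps:*
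$$Ef(\bar x^\theta)-f_*\le\varepsilon_f,\qquad g(\bar x^\theta)\le\varepsilon_g.$$

**Large deviations.** Let $a>0$ be arbitrary, and let both oracles satisfy conditions 1, 3 on $Q$. Put
$$D^2=R^2+\frac{Na^2}2,\qquad t=a\sqrt{N\ln(2/\sigma)},\qquad B=(D+t)^2,\qquad\rho=\sup_{x\in Q}\|x-x_*\|\le\infty.$$
The new difficulty is that $\delta_k(x_*)$ can be negative, because a productive point need not be feasible. We apply (6) twice, each time at level $\sigma/2$.

First we compare with the best productive point so far. (The use of iterates as comparison points is familiar from last-iterate analysis [15].) Let $u^0=x_*$. Set $u^k=x^k$ if step $k$ is productive and $f(x^k)<f(u^{k-1})$, and $u^k=u^{k-1}$ otherwise. On productive steps $f(u^k)\le\min\{f(x^k),f_*\}$, so $\delta_k(u^k)\ge[\delta_k(x_*)]_+$. On the other steps $g(u^k)\le\varepsilon_g<g(x^k)$, so $\delta_k(u^k)\ge0$. Also $V_{x^k}(u^k)\le V_{x^k}(u^{k-1})$. Thus (4) gives (5), with $\infty$ in place of $\rho$, for
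$$W_k=V_{x^k}(u^{k-1})+\sum_{j<k}\delta_j(u^j),\qquad X_k=\langle v_k,x^k-u^k\rangle.$$
By (6), with probability at least $1-\sigma/2$,
$$\sum_{k\in I_N}[\delta_k(x_*)]_+\le B.\tag{13}$$

Next we compare with $x_*$. Note that $S_k$ is $\Xi^{k-1}$-measurable, and let $\kappa$ be the first $k$ with $S_k<-B$. Put
$$W_k=V_{x^k}(x_*)+B+S_{k-1}\quad(k\le\kappa),\qquad X_k=\langle v_k,x^k-x_*\rangle\quad(k<\kappa).$$
For $k\ge\kappa$ put $W_{k+1}=W_k$ and $X_k=0$. Again (5) holds, now with $W_1=R^2+B$. By (6) and $\sqrt{D^2+B}\le\sqrt2D+t$, with probability at least $1-\sigma/2$ either $\kappa\le N$ or
$$S_N\le D^2+t\min\{\sqrt2\rho,\ 2\sqrt{D^2+B}+t\}\le D^2+3t\min\{\rho,D+t\}.$$

If $\kappa\le N$, the negative terms $\delta_k(x_*)$ with $k\le N$ sum to less than $-B$, and all of them come from productive steps. Together with (13) this gives $\sum_{k\in I_N}\delta_k(x_*)<0$, so $I_N\ne\emptyset$ and $f(\bar x^N)<f_*$. In the other case we use (11). We have proved that *$\bar x^N$ is a solution with probability at least $1-\sigma$ whenever*
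$$a\gamma N>D^2+3t\min\{\rho,\ D+t\}.\tag{14}$$

To recover (10), let $M_f=M_g=M$ and $b=a\sqrt N\in[R,3R]$. This range includes the step $\varepsilon/M^2$ and the horizon $N=2N(\varepsilon)$ of [1] for every $\varepsilon\le MR$. Set $\varepsilon_f=\varepsilon_g$ equal to the right side of (10). Then
$$a\gamma N=2\sqrt2\,bR+4\sqrt2\,\tilde Rt,\qquad D^2\le\tfrac52bR,\qquad D+t\le6R\sqrt{\ln(4N/\sigma)}.$$
Since $Q$ is convex, $\tilde R=\min\{\rho,R\sqrt{65\ln(4N/\sigma)}\}\ge\min\{\rho,D+t\}$, and (14) follows. So *(10) holds with its printed constants once the switching threshold is set to the right side of (10) and the oracle conditions are imposed on all of $Q$.*

For prescribed accuracies, take $a=R/\sqrt{N\ln(2/\sigma)}$. Then $t=R$ and $D<4R/3$, so the right side of (14) is less than $9R^2$. Hence *$\bar x^N$ is a solution with probability at least $1-\sigma$ for*
$$N\ge\frac{81M_g^2R^2}{\varepsilon_g^2}\ln\frac2\sigma.$$
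A bound of this form appears in [11], with the size of $Q$ in place of $R$.

## 4. Examples showing that the constrained estimates need correction

In Examples 1 and 2, $r$ is a large integer and
$$Q=\mathbb R,\quad d(x)=\tfrac12(x-r)^2,\quad f(x)=\tfrac12|x|,\quad g(x)=\tfrac2r|x|-1,\quad M_f=M_g=\varepsilon_f=\varepsilon_g=1.$$
The parameters of [1] are then $h_f=h_g=1$, $x^1=r$, $x_*=0$, $R^2=r^2/2$ and $N(\varepsilon_g)=r^2+1$. Step $k$ is productive exactly when $|x^k|\le r$. The first step is productive, so $\bar x^N$ is always defined.

**Example 1 (the unweighted expectation).** Let $N=r^2+1$ and let the oracle for $g$ be exact. Let the oracle for $f$ return $\frac12\operatorname{sign}x+\xi^k$, where $\xi^k=\pm5r$ with probability $p/2$ each, $\xi^k=0$ otherwise, and $p=1/(50r^2)$. Its second moment is at most $3/4$.

For $2r\le m\le r^2$, the first nonzero $\xi^k$ has index $m$ with probability $p(1-p)^{m-1}\ge p/2$. On this event $x^k=\max\{r-(k-1)/2,0\}$ for $k\le m$, and $|x^{m+1}|=5r$. The remaining steps have length $2/r$ and cover a distance of at most $2r$, so none of them is productive. Since $\sum_{k\le m}x^k\ge r^2$, we get $f(\bar x^N)\ge r^2/(2m)$. As $f\ge f_*=0$,
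$$Ef(\bar x^N)-f_*\ge\frac1{200}\sum_{m=2r}^{r^2}\frac1m\ge\frac1{200}\ln\frac r2.$$
For large $r$ this exceeds any fixed multiple of $\varepsilon_f$. □

**Example 2 (large deviations with the original threshold).** Let $N=2r^2+2$, and let both oracles take the values $\pm1$ with the correct means. With probability $1/4$ the first step leads to $r+1$. While $x^k>r$, the increments are independent signs with mean $-2/r$.

By the central limit theorem, the sum of $2r^2$ such signs is positive with probability tending to a constant $c>0$. A sequence with positive sum has a cyclic shift whose partial sums are all positive: start after the last minimum of the partial sums. Since all $2r^2$ shifts have the same law,
$$P(I_N=\{1\})\ge\frac{c+o(1)}{8r^2}.$$
On this event $f(\bar x^N)-f_*=r/2$. For $\sigma=r^{-3}$ the right side of (10) is $O(\ln r)$. So for large $r$, (10) is violated with probability greater than $\sigma$. □

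**Example 3 (conditions on $\tilde Q$ alone).** Let $Q=\mathbb R$, $d(x)=x^2/2$, $f(x)=-x$ and $g(x)=\beta(x-1)$ with $\beta>0$, so that $x_*=1$. Take $M=1$, $a=N^{-1/2}$, any positive threshold, a fixed $\sigma$ and large $N$.

Let the oracles be exact on $\tilde Q$. To the right of $\tilde Q$, let the oracle for $f$ send the iterate to $-N\notin\tilde Q$, and at $-N$ let it return zero. For small enough $\beta$ every step is productive. The trajectory leaves $\tilde Q$ after $O(\sqrt{N\ln N})$ steps, jumps to $-N$ and stays there. Hence $f(\bar x^N)-f_*\sim N$. Unlike in Section 2, the oracle conditions cannot be confined to $\tilde Q$, even with the corrected threshold. □
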